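\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\kl}{kl}

\title{Certified Adaptation: Eliciting a Fair Repair\\ at the Cost of Auditing One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many pairwise judgments does it take to adapt a predictor to an unknown
fairness standard? We compare this number with the cost of an audit, in which
someone who knows the standard supplies the nearly optimal repair that is easiest
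to check. For convex constraints with unknown, linearly coupled budgets, the two
costs agree on every instance, up to logarithmic factors and an additive term that
does not depend on the accuracy. The guarantee is non-asymptotic, has no dimension
factor, and is attained in logarithmically many rounds of convex optimization. It
covers joint elicitation of a Mahalanobis metric and its tolerance, multiclass
outcomes, and convex losses. For a pool of $n$ profiles with $D$ unknown
tolerances, an exactly feasible repair within $\eta$ of optimal has worst-case
response complexity $\Theta(kn^2\eta^{-2}\log(k/\delta))$, where
$k=\min\{D,n-1\}$. Threshold standards with uncertain protected pairs behave
differently. Meeting a movement budget can cost $n-1$ times as much as auditing,
and the worst ratio equals, up to logarithms, the known sharp factor between
common and revealed repair.
\end{abstract}

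\section{Introduction}

An individual fairness standard limits how differently similar people may be
scored~\citep{dwork}. When the standard comes from a panel, each limit is known
only through noisy human judgments, and these are expensive. Most limits need
little attention, because a good predictor satisfies them comfortably. A few must
be measured precisely. Which ones they are depends on the standard, which is the
object being elicited.

\citet{shah} studies this problem for the smallest uniform change that makes given
scores compliant on a pool. For a known graph with one unknown tolerance, that
paper proves response bounds that match on affine pieces of the repair curve. For
several tolerances it proposes querying the current critical path and leaves the
cost of that rule unbounded. It also asks how to divide queries between similarity
and tolerance, and how to proceed without known classes of equivalent pairs.

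We address these questions by comparison with an \emph{auditor}. The auditor is
handed a nearly optimal repair and has only to confirm that it is feasible. The
repair and the questions may both be chosen with full knowledge of the standard.
An elicitation procedure must instead find a repair, confirm its feasibility, and
confirm that it is nearly optimal. We determine when these extra tasks are costly.

\paragraph{Instance-optimal elicitation.}
For convex constraints they are almost free. We define an audit cost $H$ by a
convex program. Apart from an additive term, every correct procedure needs
$\Omega(H\log(1/\delta))$ responses, even one tailored to the instance. A single
procedure, which knows neither the standard nor $H$, needs order
$H\log(1/\delta)$ plus $H$ times logarithms that do not involve $\delta$
(Theorem~\ref{thm:main}). In each round it carries out the cheapest audit that an
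optimistic reading of the evidence permits. The theorem holds for every convex
program whose right-hand sides are observed through noisy linear measurements.

\paragraph{Critical paths and the sharp worst case.}
The critical-path rule is instance-optimal in the same sense once each edge is
drawn with probability proportional to the width of its confidence band
(Theorem~\ref{thm:path}). Together with a geometric argument, this gives the
worst-case complexity up to constants in all parameters
(Theorem~\ref{thm:minimax}). The cost grows linearly in the number of unknown
tolerances until there are about $n$ of them, and then stops growing. An arbitrary
standard therefore costs $\Theta(n^3\eta^{-2}\log(n/\delta))$ responses, whatever
the number of outcomes. Fixing the survey in advance costs $\Omega(n^4\eta^{-2})$.

\paragraph{Uncertain topology.}
Under a threshold standard a pair can be cleared in two ways, by being dissimilar
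or by having a small score gap. This destroys convexity. We show that meeting a
movement budget costs at most $K_c$ audits, up to logarithms, and that order $K_c$
can be necessary (Theorem~\ref{thm:threshold}). Here $K_c\le n-1$ is the sharp
commitment factor of \citet{shah} for tolerances at least $c$.

\section{Elicited standards and audit cost}

Let $\cY$ be a compact convex outcome set of diameter at most one in a
finite-dimensional normed space. The main cases are scores in $[0,1]$ and
distributions over classes under total variation. A repair assigns
$z_u\in\cY$ to each of $n$ profiles. Its cost may be the movement
$\max_u\|z_u-h_u\|$ from given predictions $h$, or an expected loss. For scalar
scores and edge budgets $c_e$, the minimum movement is
\begin{equation}\label{eq:radius}
 \tfrac12\max_{P}\Bigl[\,|h_u-h_v|-\textstyle\sum_{e\in P}c_e\Bigr]_+ ,
\end{equation}
where $P$ ranges over simple paths and $u,v$ are its endpoints
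\citep[Proposition~9]{shah}. A path attaining a positive maximum is
\emph{critical}.

\paragraph{Repair programs.}
More generally, fix a compact convex set $\cZ$ in a Euclidean space and continuous
convex functions $f:\cZ\to[0,1]$ and $g_1,\dots,g_m:\cZ\to\R$. Known obligations,
such as a retained source standard, are part of $\cZ$. Put
\[
 V(a)=\min\{f(z):z\in\cZ,\ g(z)\le a\},\qquad a\in\R^m,
\]
with $V(a)=\infty$ if no $z$ qualifies. The function $V$ is convex and
nonincreasing. The true budgets are $b_i=\ip{\phi_i}{\theta}$, with known
$\phi_i\ne0$ and unknown $\theta$ in a parameter set $\Theta\subseteq\R^D$. An
\emph{$\eta$-repair} is a point $z\in\cZ$ with $g(z)\le b$ and
$f(z)\le V(b)+\eta$. No violation of a constraint is allowed. Throughout,
$0<\eta\le1$ and $0<\delta\le10^{-3}$.

\paragraph{Responses.}
There are $J$ question types with known vectors $\psi_j$, whose span contains every
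$\phi_i$. Responses use fresh randomness. We assume the following on $\Theta$.
\begin{enumerate}
\item[(A1)] A \emph{probe} of type $j$ uses $O(1)$ responses in expectation and
returns $Y$ with $\E Y=\ip{\psi_j}{\theta}$ and $\E Y^2\le\sigma^2$.
\item[(A2)] The laws of one response of type $j$ under $\theta$ and $\theta'$ have
relative entropy at most $\kappa\ip{\psi_j}{\theta-\theta'}^2$.
\end{enumerate}
Implied constants depend only on the constants of the response model.
Appendix~\ref{app:bands} verifies both assumptions for the following logistic
models, which use the response laws of \citet{shah}.

\emph{Separate tolerances.} The protected pairs form $D$ known classes, possibly
one per pair. Class $j$ has an unknown budget $b_j\in[0,1]$, and $g_j(z)$ is the
largest gap $\|z_u-z_v\|$ in that class. A displayed gap $\gamma\in[0,1]$ is
accepted with log-odds $\logit q+\beta(b_j-\gamma)$, for known $q\in(0,1)$ and
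$\beta>0$. Here $m=J=D$ and $\phi_j=\psi_j$ is a coordinate vector.

\emph{Lipschitz Mahalanobis standards.} The constraints are
$\|z_u-z_v\|\le\eps\,d_M(x_u,x_v)$, with $M\succeq0$ and $\eps$ both unknown. A
pair is judged similar with log-odds $\beta(1-d_M)$, and tolerance questions
measure $\eps$ as above. Assume $\eps\in[\eps_0,1]$ and that queried distances lie
in $[d_0,d_1]$, with $\eps_0,d_0>0$. With an auxiliary variable
$\tau\in[\eps_0^2,1]$, the constraints become
\[
 \|z_u-z_v\|^2/\tau\le\ip{(x_u-x_v)(x_u-x_v)^\top}{M},\qquad \tau\le\eps^2 .
\]
They are convex in $(z,\tau)$ and linear in $\theta=(M,\eps^2)$. Several
communities are handled by giving each its own parameters.

\subsection{Designs and audit cost}

A \emph{design} $\lambda\in\R_+^J$ allocates effort to question types, and has size
$|\lambda|=\sum_j\lambda_j$. Its error ellipsoid and standard errors are
\[
 \cE(\lambda)=\Bigl\{\xi:\sum_j\lambda_j\ip{\psi_j}{\xi}^2\le1\Bigr\},\qquad
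 w_i(\lambda)=\sup_{\xi\in\cE(\lambda)}\ip{\phi_i}{\xi}.
\]
The function $w_i^{-2}$ is the infimum of $\sum_j\lambda_j\ip{\psi_j}{\xi}^2$ over
$\ip{\phi_i}{\xi}=1$. It is therefore concave, and $w_i$ is convex and lower
semicontinuous. The uniform design $\lambda_0=(1/J,\dots,1/J)$ satisfies
$\lambda\le J|\lambda|\lambda_0$, so
\begin{equation}\label{eq:uniform}
 w(\lambda_0)\le\sqrt{JN}\,w(\lambda)\qquad\text{whenever }|\lambda|\le N,\ N>0.
\end{equation}

\begin{lemma}[Confidence bands]\label{lem:bands}
For a design $\lambda$ and $\delta'\le1/2$, a list of
$O((1+|\lambda|)\log(m/\delta'))$ probes, drawn in advance, gives vectors $b^-,b^+$
such that, with probability at least $1-\delta'$,
\[
 b-\tfrac18w(\lambda)\le b^-\le b-\tfrac1{32}w(\lambda),\qquad
 b+\tfrac1{32}w(\lambda)\le b^+\le b+\tfrac18w(\lambda).
\]
\end{lemma}

A design thus suffices to audit $z$ if each constraint has slack at least its
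standard error. The \emph{audit cost} is the smallest size of such a design for
any $\eta$-repair:
\begin{equation}\label{eq:H}
 H=\min\bigl\{|\lambda|:\ z\in\cZ,\ f(z)\le V(b)+\eta,\ g(z)+w(\lambda)\le b\bigr\}.
\end{equation}
For separate tolerances, $H$ is the minimum of $\sum_j(b_j-g_j(z))^{-2}$ over
$\eta$-repairs.

\paragraph{Path example.}
Take scores $0,1/\ell,\dots,1$ on a path of $\ell$ edges, each with budget
$1/(2\ell)$, and let $\eta\le1/4$. An $\eta$-repair can leave total slack $2\eta$
along the path. Hence $H=\ell^2/(4\eta^2)$ if the edges share one unknown
tolerance, and $H=\ell^3/(4\eta^2)$ if each has its own.

\paragraph{Boundary term.}
Near the boundary of $\Theta$, prior knowledge can replace evidence. A zero budget
makes $H$ infinite, yet equal scores satisfy it without any response. We account
for this by
\[
 B=\inf\{|\lambda|:\theta+\cE(\lambda)\subseteq\Theta\}.
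\]
This quantity does not depend on the objective, $\eta$, or $\delta$. It is finite
at interior points when the $\psi_j$ span $\R^D$. For separate tolerances it may
be replaced below by $\sum_jb_j^{-2}$.

\section{Instance-optimal elicitation}

\paragraph{Optimistic audits.}
Start from the uniform design $\lambda_0$. In round $t=0,1,\dots$, do the
following.
\begin{enumerate}
\item Obtain fresh bands $b_t^\pm$ from Lemma~\ref{lem:bands}, with design
$\lambda_t$ and $\delta'=\delta/[(t+1)(t+2)]$.
\item If $V(b_t^-)$ is finite and at most $V(b_t^+)+\eta$, return an optimal
solution for the budgets $b_t^-$.
\item Otherwise let $\lambda_{t+1}$ solve
\begin{equation}\label{eq:design}
 \min\bigl\{|\lambda|:\ z\in\cZ,\ f(z)\le V(b_t^-)+\eta,\ g(z)+w(\lambda)\le b_t^+\bigr\},
\end{equation}
and abstain if this program is infeasible.
\end{enumerate}
Each round solves three convex programs. The last one divides effort between
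similarity and tolerance questions, and shares it among pairs with related
features.

\begin{theorem}[Elicitation at the cost of an audit]\label{thm:main}
Fix $\theta\in\Theta$ with $H<\infty$, and put
$T=\lceil\log_2(16J(1+H)/\eta)\rceil$.
\begin{enumerate}
\item[(a)] Suppose a procedure returns an $\eta$-repair under $\theta$ with
probability at least $1-\delta$, and returns an infeasible point with probability
at most $\delta$ under every parameter in $\Theta$. Its number $N$ of responses
satisfies
\[
 \E_\theta N\ge\frac{H-4B}{16\kappa}\log\frac1\delta .
\]
\item[(b)] With probability at least $1-\delta$, the optimistic audit procedure
returns an $\eta$-repair within $T$ rounds, using $O((1+H)\,T\log(mT/\delta))$
probes.
\item[(c)] A restarted version returns an $\eta$-repair with probability at least
$1-\delta$ and has
\[
 \E_\theta N=O\Bigl((1+H)\Bigl[\log\frac1\delta+T\log(mT)\Bigr]\Bigr).
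\]
\end{enumerate}
\end{theorem}

Part (a) allows a procedure to abstain everywhere except at $\theta$, so it covers
auditors. Appendix~\ref{app:main} proves (a) and (c). The difficulty in (b) is that
the repairs proposed by~\eqref{eq:design} can be infeasible, and successive designs
can concern unrelated constraints. We avoid tracking either. The proof follows the
loss caused by lowering all budgets by their current uncertainty.

\begin{proof}[Proof of (b)]
With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:bands} holds
in every round. Work on this event. A returned point satisfies
$g(z)\le b_t^-\le b$ and $f(z)\le V(b_t^+)+\eta\le V(b)+\eta$. A minimizer
$(z^\star,\lambda^\star)$ of~\eqref{eq:H} is admissible in~\eqref{eq:design},
because $V(b)\le V(b_t^-)$ and $b\le b_t^+$. Hence $|\lambda_t|\le1+H$ in every
round, and it remains to count rounds.

Write $w_t=w(\lambda_t)$ and
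\[
 G(x)=V(b-x)-V(b),\qquad G_t=G(w_t/8),\qquad \cD=\{x:G(x)<\infty\}.
\]
The function $G$ is convex and nondecreasing, $G(0)=0$, and $G\le1$ on $\cD$. The
set $\cD$ is convex and closed under decreasing coordinates. Since
$b-w_t/8\le b_t^-$ and $b_t^+\le b+w_t/8$, the constraints of~\eqref{eq:design}
give
\begin{equation}\label{eq:step}
 w_{t+1}-w_t/8\in\cD,\qquad G(w_{t+1}-w_t/8)\le G_t+\eta .
\end{equation}

We first show that $G_t$ becomes finite. We have $w(\lambda^\star)\in\cD$, so
\eqref{eq:uniform} gives $w_0\in p_0\cD$ with $p_0=\sqrt{J(1+H)}$. If
$w_t\in p_t\cD$, then \eqref{eq:step} and convexity give $w_{t+1}\in p_{t+1}\cD$
with $p_{t+1}=1+p_t/8$. Thus $p_t\le8/7+8^{-t}p_0$. At
$t_1=\lceil\log_8p_0\rceil$ we have $p_{t_1}\le8$. Since $0\in\cD$, this implies
$w_{t_1}/8\in\cD$ and $G_{t_1}\le1$.

Next, apply convexity of $G$ to
\[
 w_{t+1}/8=\tfrac18\,(w_{t+1}-w_t/8)+\tfrac18\,(w_t/8)+\tfrac34\cdot0 .
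\]
With~\eqref{eq:step}, this gives $G_{t+1}\le G_t/4+\eta/8$. Therefore
$G_{t_1+s}\le4^{-s}+\eta/6$, which is at most $\eta/2$ for
$s=\lceil\log_4(3/\eta)\rceil$. Finally, $G(x)+G(-x)\ge0$ implies
\[
 V(b_t^-)-V(b_t^+)\le G(w_t/8)-G(-w_t/8)\le2G_t .
\]
The procedure stops after at most $t_1+s+1\le T$ rounds.
\end{proof}

With a single tolerance $\eps$, the audit cost is $s^{-2}$, where $s$ is the
largest reduction for which $V(\eps-s)\le V(\eps)+\eta$. Whenever $s\le\eps/3$,
Theorem~\ref{thm:main} determines the complexity up to logarithms, including at
points where the critical path changes.

\section{Elicitation of separate tolerances}

In this section $\cZ\subseteq\cY^n$ is defined by known pairwise source budgets, if
there are any. Constant assignments then satisfy every standard.

\subsection{Sampling the critical path}

Keep a band $[b_j^-,b_j^+]\subseteq[0,1]$ for each class, initially $[0,1]$. Fix
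$\omega\in(0,1]$ and a large constant $C$. For $i=0,1,\dots$, when a class reaches
\[
 N_i=\lceil C\omega^{-2}4^i\log(m(i+2)/\delta)\rceil
\]
responses at gap $1/2$, replace its band by a Hoeffding interval of width at most
$\omega2^{-i}$. Stop and repair at $b^-$ when $V(b^-)\le V(b^+)+\eta$. Otherwise
choose multipliers $y_0,\dots,y_m\ge0$ such that
\begin{equation}\label{eq:mult}
 y_0\bigl(f(z)-V(b^-)+\eta/2\bigr)+\sum_{j\ge1}y_j\bigl(g_j(z)-b_j^-\bigr)>0
 \qquad\text{for all }z\in\cZ.
\end{equation}
Then ask one question, selecting class $j$ with probability proportional to
$y_j(b_j^+-b_j^-)$.

Such multipliers always exist. For scalar movement, one may take $y_0=2$ and let
$y_j$ count the edges of class $j$ on any critical path for $b^-$. The rule then
draws an edge of that path in proportion to its band width.

\begin{theorem}[Critical-path sampling]\label{thm:path}
Let $z^\star$ be any $\eta$-repair with positive slacks $s_j=b_j-g_j(z^\star)$.
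With probability at least $1-\delta$, the rule returns an $\eta$-repair after
\[
 O\Bigl(\sum_j\frac1{\min\{\omega,s_j\}^2}
 \log\frac{m\log(2+\omega/s_j)}{\delta}\Bigr)
\]
responses. For $\omega=1$ and the best $z^\star$, this is
$O(H\log(m\log(2+H)/\delta))$.
\end{theorem}

The proof, in Appendix~\ref{app:path}, does not bound the number of paths visited.
It shows that on any critical path, at least half of the sampling probability goes
to questions that the auditor of $z^\star$ would also need, up to constants.

\subsection{Sharp worst-case complexity}

The next result has no boundary term and allows zero budgets. Its Lipschitz
hypothesis holds for movement. It also holds for the expected-loss objective of
\citet{dwork} with losses in $[0,1]$ and total variation distance.

\begin{theorem}[Worst-case response complexity]\label{thm:minimax}
Let $n\ge2$, $\eta\le1/64$, and $k=\min\{D,n-1\}$. Suppose $f$ is $1$-Lipschitz for
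the distance $\max_u\|z_u-z_u'\|$. For at most $D$ tolerance classes and arbitrary
budgets in $[0,1]$, an $\eta$-repair can be returned with probability at least
$1-\delta$ using
\[
 O\bigl(kn^2\eta^{-2}\log(k/\delta)\bigr)
\]
responses, with a constant independent of $\cY$. Conversely, there is a scalar
movement problem with $k$ classes on which every procedure with this guarantee
needs that order of responses in expectation, for some budgets. With one class per
pair and $n\ge8$, a procedure whose response counts are fixed in advance needs
$\Omega(n^4\eta^{-2}\log(1/\delta))$ responses in the worst case.
\end{theorem}

The saturation at $D\approx n$ has a geometric explanation. Moving each outcome by
$\eta$ can create slack of order $\eta/n$ on every pair. The same movement can
create slack of order $\eta p/n$ on all but $np$ pairs, in any norm. Pairs whose
budgets are too small to hold this slack are either few or lie in dense clusters,
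which can be given equal outcomes cheaply. Thus only about $n$ pairs need the
highest precision. Appendix~\ref{app:minimax} gives the proof. Its hard instances
have $H=O(kn^2\eta^{-2})$, so a factor $\log m$ is necessary in
Theorems~\ref{thm:main} and~\ref{thm:path}.

\section{Elicitation under uncertain topology}

Consider scalar scores and a threshold standard on $m$ candidate pairs. Pair $e$
has margin $\mu_e=\ip{\chi_e}{\theta}-1$ and is protected when $\mu_e\le0$. For a
Mahalanobis metric, $\mu_e=d_M(e)^2-1$. Its tolerance is
$b_e=c+\ip{\phi_e}{\theta}\ge c$, where $c\in[0,1)$ is a known floor. We now allow
$\phi_e=0$, meaning a known tolerance. The vectors $\chi_e\ne0$ and $\phi_e$ lie
in the span of the $\psi_j$. Similarity and tolerance parameters occupy separate
coordinate blocks, and each $\psi_j$ belongs to one block.

Let $w_e^\mu(\lambda)$ and $w_e(\lambda)$ be the standard errors for $\chi_e$ and
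$\phi_e$. A design \emph{certifies} $z$ if every pair $e=(u,v)$ satisfies
\begin{equation}\label{eq:either}
 w_e^\mu(\lambda)\le\mu_e\qquad\text{or}\qquad|z_u-z_v|+w_e(\lambda)\le b_e .
\end{equation}
For a movement budget $r\ge0$, let $H_r$ be the smallest size of a design
certifying some $z\in[0,1]^n$ with $\|z-h\|_\infty\le r$. Put
$K_c=\min\{n-1,\lceil1/c\rceil-1\}$ and $K_0=n-1$.

\begin{theorem}[Elicitation and audit for threshold standards]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] An auditor of a fixed feasible $z$ with movement at most $r$, having both
error probabilities at most $\delta$, needs at least
$(H_r-2B)\log(1/\delta)/(8\kappa)$ responses in expectation.
\item[(b)] If $H_r<\infty$, put $R=2+(K_c+1)\log_8\sqrt{J(1+H_r)}$. One procedure,
not knowing $\theta$, returns a feasible repair with movement at most $r$ within
$R$ rounds and $O((1+H_r)R\log(mR/\delta))$ probes, with probability at least
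$1-\delta$.
\item[(c)] For all $n\ge2$, $c\in[0,1)$, and $0<\Delta\le1/2$, there are Mahalanobis
instances with $H_r\le\Delta^{-2}$ and the following property. Suppose a procedure
returns an infeasible repair with probability at most $\delta$ throughout $\Theta$.
If on each of these instances it returns a repair with movement at most $r$ within
$N$ responses with probability at least $1/2$, then $N\ge K_c/(8\kappa\Delta^2)$.
\end{enumerate}
\end{theorem}

The procedure in (b) again carries out the cheapest optimistic audit. It needs no
common margin, and pairs near the threshold can stay unclassified. A path that
blocks certification has at most $K_c$ edges, and each round sharply narrows either
one of its margins or the sum of its tolerance bands. In (c), a path must be broken
at one hidden edge. The auditor is told which edge, while the elicitation
procedure must search. Appendix~\ref{app:threshold} gives the details.

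\section{Related work}

\paragraph{Fairness elicitation.}
Human feedback has been used to learn a fairness metric~\citep{ilvento,olson}, to
enforce an unknown Mahalanobis metric online~\citep{gillen}, and to supply pairwise
constraints directly~\citep{jung}. The closest work is \citet{shah}. We take from
it the movement problem, the logistic responses, the use of safe and relaxed
standards for stopping, and the proposal to query critical paths. Its factor $K_c$
compares two movements. Theorem~\ref{thm:threshold} shows that the same factor
compares two query costs.

\paragraph{Optimization with queried data.}
\citet{zheng} combine the ellipsoid method with confidence bounds for linear
programs whose right-hand sides are sampled separately. Their output is
approximately feasible, and their bound for this case depends on the iterates. We
know of no earlier non-asymptotic instance-optimal bound for it.
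\citet{maehara} repeatedly solve an optimistic packing program and finish with a
pessimistic one, using exact queries to random objective coefficients. Our
procedure shares that outline. \citet{gangrade} test feasibility when the
constraint matrix is unknown. Comparison with a cheapest certificate, and ratios
governed by certificate length, go back to work on priced Boolean
queries~\citep{charikar}.

\paragraph{Pure exploration.}
With several correct answers, the optimal cost as $\delta\to0$ is that of the
answer easiest to verify~\citep{degenne,poiani}. This limit hides the cost of
finding that answer, which can dominate at fixed
confidence~\citep{katz}. Theorem~\ref{thm:main} identifies a large class of
problems in which the search costs only logarithmic factors. Solving a design
problem in each round follows \citet{chen} and \citet{fiez}, who identify a unique
best answer.

\paragraph{Tools.}
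Our bands use the randomized estimator of \citet{camilleri}. The logistic probe is
a form of inverse binomial sampling~\citep{degroot}, and the lower bounds use
sequential change of measure~\citep{kaufmann}. Separating vertices by degree is
borrowed from additive approximation of shortest paths~\citep{aingworth}.
Nonexpansiveness of radial shrinkage is an elementary fact that we do not claim as
new.

\section{Discussion}

When the constraints are convex, advance knowledge of a standard saves little
evidence. A correct guess, for example from a similar community, must still be
audited, and elicitation from scratch costs about as much. A guess is worth more
when it concerns which pairs are protected.

Several questions remain. We do not know whether the factor $T$ is necessary for
coupled budgets. The threshold result concerns a given movement budget, does not
certify near-optimality, and uses a combinatorial design step. The Mahalanobis
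constants depend on the range of queried distances. All response bounds assume a
correctly specified response law, and all guarantees concern the declared pool.

\begin{thebibliography}{99}\small
\bibitem[Aingworth et~al.(1999)]{aingworth}
D.~Aingworth, C.~Chekuri, P.~Indyk, and R.~Motwani. Fast estimation of diameter and
shortest paths (without matrix multiplication). \emph{SIAM J. Comput.}, 1999.
\bibitem[Camilleri et~al.(2021)]{camilleri}
R.~Camilleri, J.~Katz-Samuels, and K.~Jamieson. High-dimensional experimental design
and kernel bandits. \emph{ICML}, 2021.
\bibitem[Charikar et~al.(2002)]{charikar}
M.~Charikar, R.~Fagin, V.~Guruswami, J.~Kleinberg, P.~Raghavan, and A.~Sahai. Query
strategies for priced information. \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem[Chen et~al.(2017)]{chen}
L.~Chen, A.~Gupta, J.~Li, M.~Qiao, and R.~Wang. Nearly optimal sampling algorithms
for combinatorial pure exploration. \emph{COLT}, 2017.
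\bibitem[Degenne and Koolen(2019)]{degenne}
R.~Degenne and W.~Koolen. Pure exploration with multiple correct answers.
\emph{NeurIPS}, 2019.
\bibitem[DeGroot(1959)]{degroot}
M.~DeGroot. Unbiased sequential estimation for binomial populations.
\emph{Ann. Math. Statist.}, 1959.
\bibitem[Dwork et~al.(2012)]{dwork}
C.~Dwork, M.~Hardt, T.~Pitassi, O.~Reingold, and R.~Zemel. Fairness through
awareness. \emph{ITCS}, 2012.
\bibitem[Fiez et~al.(2019)]{fiez}
T.~Fiez, L.~Jain, K.~Jamieson, and L.~Ratliff. Sequential experimental design for
transductive linear bandits. \emph{NeurIPS}, 2019.
\bibitem[Gangrade et~al.(2024)]{gangrade}
A.~Gangrade, A.~Gopalan, V.~Saligrama, and C.~Scott. Testing the feasibility of
linear programs with bandit feedback. arXiv:2406.15648, 2024.
\bibitem[Gillen et~al.(2018)]{gillen}
S.~Gillen, C.~Jung, M.~Kearns, and A.~Roth. Online learning with an unknown fairness
metric. arXiv:1802.06936, 2018.
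\bibitem[Ilvento(2019)]{ilvento}
C.~Ilvento. Metric learning for individual fairness. arXiv:1906.00250, 2019.
\bibitem[Jung et~al.(2019)]{jung}
C.~Jung, M.~Kearns, S.~Neel, A.~Roth, L.~Stapleton, and Z.~S. Wu. An algorithmic
framework for fairness elicitation. arXiv:1905.10660, 2019.
\bibitem[Katz-Samuels and Jamieson(2020)]{katz}
J.~Katz-Samuels and K.~Jamieson. The true sample complexity of identifying good
arms. \emph{AISTATS}, 2020.
\bibitem[Kaufmann et~al.(2016)]{kaufmann}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm
identification in multi-armed bandit models. \emph{JMLR}, 2016.
\bibitem[Maehara and Yamaguchi(2018)]{maehara}
T.~Maehara and Y.~Yamaguchi. Stochastic packing integer programs with few queries.
\emph{SODA}, 2018.
\bibitem[Olson et~al.(2026)]{olson}
C.~Olson, L.~Zhang, Z.~Deng, and P.~Sur. Operationalizing individual fairness via
gradient descent and Bradley--Terry models. arXiv:2605.23145, 2026.
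\bibitem[Poiani et~al.(2026)]{poiani}
R.~Poiani, M.~Bernasconi, and A.~Celli. Pure exploration with infinite answers.
\emph{AISTATS}, 2026.
\bibitem[Shah(2026)]{shah}
S.~Shah. Elicited adaptation: Auditable localized fairness via pairwise queries.
arXiv:2611.19686, 2026.
\bibitem[Zheng et~al.(2017)]{zheng}
S.~Zheng, B.~Waggoner, Y.~Liu, and Y.~Chen. Active information acquisition for
linear optimization. arXiv:1709.10061, 2017.
\end{thebibliography}

\appendix

\section{Probes and confidence bands}\label{app:bands}

\paragraph{Logistic responses.}
Repeat one question, whose acceptance probability is $p$, until the answer changes.
If the initial run has length $R$, output $\sum_{i\le R}1/i$ for a run of
acceptances and its negative for a run of rejections. The expectation is
\[
 \sum_{i\ge1}\frac{p^i-(1-p)^i}{i}=\logit p .
\]
In our models, with tolerance questions asked at gap $1/2$, the probability $p$ is
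bounded away from zero and one. The expected number of responses and the second
moment are therefore bounded. An affine transformation gives an unbiased estimate
of the tolerance or distance, and a product of two independent estimates is
unbiased for its square. This proves (A1).

The function $\log(1+e^x)$ has second derivative at most $1/4$. Bernoulli laws
whose log-odds differ by $x$ thus have relative entropy at most $x^2/8$. This gives
(A2) with $\kappa=\beta^2/8$ for separate tolerances, at any displayed gap. In the
Mahalanobis model, also use $|d-d'|\le|d^2-d'^2|/(2d_0)$ and the same inequality
for $\eps$.

\begin{proof}[Proof of Lemma~\ref{lem:bands}]
Let $A=\sum_j\lambda_j\psi_j\psi_j^\top$. A coordinate with $w_i(\lambda)=\infty$
receives the band $(-\infty,\infty)$. For any other coordinate, $\phi_i$ lies in the
range of $A$ and $w_i^2=\phi_i^\top A^+\phi_i$, where $A^+$ is the pseudoinverse.
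Draw $j$ with probability $\lambda_j/|\lambda|$, probe it to obtain $Y$, and put
$X_i=|\lambda|(\phi_i^\top A^+\psi_j)Y$. Then
\[
 \E X_i=\phi_i^\top A^+A\theta=b_i,\qquad \E X_i^2\le\sigma^2|\lambda|w_i^2 .
\]
By Chebyshev's inequality, an average of $\lceil2^{12}\sigma^2|\lambda|\rceil$
copies is within $w_i/32$ of $b_i$ with probability at least $3/4$. The median
$\hat b_i$ of $O(\log(m/\delta'))$ such averages has this accuracy for all $i$ with
probability at least $1-\delta'$. The same probes serve every $i$. Set
$b^\pm=\hat b\pm w/16$.
\end{proof}

\section{Audit lower bound and expected cost}\label{app:main}

Let $N_j$ count the responses of type $j$, and let $E$ be an event determined by
the transcript at termination. The change-of-measure inequality
\citep[Lemma~1]{kaufmann}, with (A2) bounding each response, states that
\begin{equation}\label{eq:kl}
 \kl\bigl(\Pr\nolimits_\theta(E),\Pr\nolimits_{\theta'}(E)\bigr)
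 \le\kappa\sum_j\E_\theta N_j\,\ip{\psi_j}{\theta-\theta'}^2 ,
\end{equation}
where $\kl$ is Bernoulli relative entropy. Since
$\kl(p,p')\ge p\log(1/p')-\log2$, we also have
\begin{equation}\label{eq:quarter}
 \kl(p,p')>\tfrac14\log(1/\delta)\qquad\text{if }p\ge(1-\delta)/2\text{ and }p'\le\delta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume that $\E_\theta N$ and $B$ are finite. The output $z$ is random, so
we first extract one repair from it. Under $\theta$, condition on returning an
$\eta$-repair. Let $\bar z$ and $\bar s\ge0$ be the conditional means of $z$ and
$b-g(z)$. Jensen's inequality gives
\[
 f(\bar z)\le V(b)+\eta,\qquad g(\bar z)+\bar s\le b .
\]
Take any $\lambda^\circ$ with $\theta+\cE(\lambda^\circ)\subseteq\Theta$, and define
\begin{equation}\label{eq:lambda}
 \lambda_j=\lambda_j^\circ+4\kappa\,\E_\theta N_j/\log(1/\delta).
\end{equation}
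For every $\xi\in\cE(\lambda)$, the parameter $\theta'=\theta-\xi$ belongs to
$\Theta$ and the right side of~\eqref{eq:kl} is at most $\frac14\log(1/\delta)$.

Suppose $w_i(\lambda)>2\bar s_i$ for some $i$. Choose $\xi\in\cE(\lambda)$ with
$\ip{\phi_i}{\xi}>2\bar s_i$. Let $E$ be the event of returning $z$ with
$b_i-g_i(z)\le2\bar s_i$. Markov's inequality gives
$\Pr_\theta(E)\ge(1-\delta)/2$, also when $\bar s_i=0$. Every such $z$ is infeasible
under $\theta-\xi$, so $\Pr_{\theta-\xi}(E)\le\delta$. This
contradicts~\eqref{eq:quarter}.

Hence $w(4\lambda)\le\bar s$, and $(\bar z,4\lambda)$ is admissible
in~\eqref{eq:H}. It follows that
$H\le4|\lambda^\circ|+16\kappa\E_\theta N/\log(1/\delta)$. Take the infimum over
$\lambda^\circ$. For separate tolerances, $\xi$ can be chosen to lower only
coordinate $i$, by $\lambda_i^{-1/2}$. The choice $\lambda_i^\circ=b_i^{-2}$ then
keeps $\theta-\xi$ in $[0,1]^D$.
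\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Make attempts $k=0,1,\dots$ with fresh responses. Attempt $k$ runs the optimistic
audit procedure with failure probability $10^{-3}$ for at most
$T_k=\lceil\log_2(16J(1+2^k)/\eta)\rceil$ rounds. It is abandoned if it abstains or
proposes a design larger than $2^k$. If the stopping test passes at a design
$\lambda$, draw new bands with design $16\lambda$ and $\delta'=\delta2^{-k-1}$.
Return a repair only if these bands also pass, and use their lower endpoints. A
wrong output requires one of these final bands to fail, which has total probability
at most $\delta$.

When Lemma~\ref{lem:bands} holds for both sets of bands, the final ones lie within
$b\pm w(\lambda)/32$. They are then contained in the bands that passed, so they pass
too. By part (b), each attempt with $2^k\ge H$ ends the procedure with conditional
probability at least $7/8$. Since $k\le T_k$, attempt $k$ uses
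$O(2^k[T_k\log(mT_k)+\log(1/\delta)])$ probes. For $k_0=\lceil\log_2(1+H)\rceil$,
attempt $k_0+i$ is reached with probability at most $8^{-i}$ and has
$T_{k_0+i}\le T+i+2$. Summing gives the stated bound on the expected number of
probes, and (A1) converts it to responses.
\end{proof}

\section{Critical-path sampling}\label{app:path}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
The value $V(b^-)$ is finite because $b^-\ge0$. Consider the vectors that dominate
$(f(z)-V(b^-)+\eta/2,\ g(z)-b^-)$ for some $z\in\cZ$. They form a closed convex set
that excludes the origin. Strict separation gives nonnegative multipliers
satisfying~\eqref{eq:mult}. For scalar movement, let a critical path have endpoints
$u,v$, total source budget $A$, and $y_j$ edges of class $j$. The triangle
inequality and~\eqref{eq:radius} give
\[
 2f(z)+A+\sum_jy_jg_j(z)\ge|h_u-h_v|=2V(b^-)+A+\sum_jy_jb_j^-,
\]
which proves~\eqref{eq:mult} with $y_0=2$.

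The acceptance probability has derivative bounded below as a function of
$b_j\in[0,1]$. For large $C$, Hoeffding's inequality and a union bound over classes
and indices $i$ show that all bands cover $b$ with probability at least
$1-\delta/2$.

Consider a step at which the bands cover $b$ and the rule does not stop. Put
$W_j=b_j^+-b_j^-$. An optimal point for $b^+$ has objective below $V(b^-)-\eta$.
Substituting it in~\eqref{eq:mult} gives
\[
 \sum_jy_jW_j>y_0\eta/2\ge0 .
\]
In particular, the sampling probabilities are well defined; this inequality does
not use coverage. Next substitute $z^\star$, for which
$f(z^\star)\le V(b^-)+\eta$ and $g_j(z^\star)-b_j^-\le W_j-s_j$. We obtain
\[
 \sum_jy_js_j<\sum_jy_jW_j+\tfrac32y_0\eta<4\sum_jy_jW_j .
\]
Thus $s_j/W_j$ has mean below $4$ under the sampling distribution. Call a question
\emph{useful} if $W_j\ge s_j/8$. By Markov's inequality, the question asked is
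useful with probability at least $1/2$.

Let $i_j$ be the least $i\ge0$ with $\omega2^{-i}<s_j/8$. Class $j$ receives at
most $N_{i_j}$ useful questions, so there are at most $U=\sum_jN_{i_j}$ in all.
Mark a step if it is useful, if a current band misses $b$, or if the rule has
stopped. Each step is marked with conditional probability at least $1/2$. Take an
integer $S>4U+8\log(2/\delta)$. By the Azuma--Hoeffding inequality, more than
$S/4>U$ of the first $S$ steps are marked, except with probability
$e^{-S/8}\le\delta/2$. On the coverage event, the rule has then stopped with an
$\eta$-repair. Substituting the values $N_{i_j}$ gives the bound. For the last
assertion, use $H^{-1/2}\le s_j\le1$.
\end{proof}

\section{Worst-case response complexity}\label{app:minimax}

Write $c_e$ for the true budget of pair $e$. Applying one nonexpansive map
$\cY\to\cY$ to all outcomes preserves source and target constraints. It also
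preserves equalities and cannot reduce any slack.

\subsection{Creating slack}

\begin{lemma}[Radial shrinkage]\label{lem:shrink}
For $o\in\cY$ and $0<a\le\rho$, the map
\[
 F(y)=o+\Bigl(1-\frac a{\max\{\rho,\|y-o\|\}}\Bigr)(y-o)
\]
sends $\cY$ into itself, moves points by at most $a$, and is nonexpansive. If
$\rho=a$, it collapses the ball of radius $a$ about $o$ to its center. If
$\rho=\max\{a,2r\}$ and $\|y-o\|\le r\le d=\|y-y'\|$, then
$\|F(y)-F(y')\|\le d-\min\{d,a/2\}$.
\end{lemma}

\begin{proof}
The range, movement, and collapse statements are immediate. Take $o=0$, and order
two points so that $t=\max\{\rho,\|y\|\}\le t'=\max\{\rho,\|y'\|\}$. Then
\[
 F(y')-F(y)=(1-a/t)(y'-y)+a(1/t-1/t')\,y' .
\]
Its norm is at most $(1-a/t)\|y'-y\|+(a/t)(t'-t)\le\|y'-y\|$.

For the last claim, $F$ scales distances within the ball of radius $\rho$ by
$1-a/\rho$. If $y'$ is in this ball, the distance falls by
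$ad/\rho\ge\min\{d,a/2\}$. Otherwise the segment from $y$ to $y'$ has length at
least $\rho-r\ge\rho/2$ inside the ball. That part shrinks by at least $a/2$, and
the rest does not expand.
\end{proof}

\begin{lemma}[Slack on most pairs]\label{lem:slack}
Let $z$ be feasible, let $1\le p\le n$ be an integer, and let $a>0$. Some
nonexpansive map of $\cY$ moves points by at most $an/p$ and leaves all but
$n(p-1)$ protected pairs with slack at least $\min\{c_e,a/2\}$.
\end{lemma}

\begin{proof}
Let $W$ initially contain all profiles. While $|W|\ge p$, find the smallest closed
ball that is centered at a current outcome of $W$ and contains the outcomes of at
least $p$ members of $W$. Let $o$ and $r$ be its center and radius, and let $S$
consist of $p$ of those members. By minimality, each $u\in S$ has at most $p-1$
members of $W$ at distance less than $r$. Call these pairs exceptional.

Apply Lemma~\ref{lem:shrink} with $\rho=\max\{a,2r\}$. Every other protected pair in
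$S\times W$, at current distance $d\le c_e$, now has slack at least
$c_e-d+\min\{d,a/2\}\ge\min\{c_e,a/2\}$. Remove $S$ from $W$ and repeat. At the end,
call the pairs inside $W$ exceptional as well. There are at most $n/p$ steps, and
each profile accounts for at most $p-1$ exceptional pairs.
\end{proof}

\subsection{Upper bound}

Suppose first that $D\le n-1$. Obtain bands in $[0,1]$ of width at most $\eta/(2n)$
for all classes, and repair at their lower endpoints. This uses
$O(Dn^2\eta^{-2}\log(D/\delta))$ responses. Lemma~\ref{lem:slack}, with $p=1$ and
$a=\eta/n$, moves an optimal repair by at most $\eta$ and makes it satisfy these
lower endpoints. The output is therefore an $\eta$-repair.

For $D\ge n$, ignore the classes and treat each pair separately. Put
\[
 \tau=\frac\eta{28n},\qquad p_j=16^j,\qquad a_j=8^j\tau,\qquad
 j_*=\lfloor\log_{16}n\rfloor .
\]
We will use the two geometric sums
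\begin{equation}\label{eq:sums}
 \Sigma:=\sum_{j=0}^{j_*}\frac{np_{j+1}}{a_j^2}\le\frac{22n}{\tau^2},\qquad
 \sum_{j=0}^{j_*}\frac{a_jn}{p_j}\le2n\tau .
\end{equation}

\paragraph{Screening small budgets.}
Initially all protected pairs are active. For $j=j_*,\dots,0$, estimate each active
budget to within $a_j/2$. \emph{Release} a pair if its estimate exceeds $3a_j/2$,
and call it a \emph{survivor} otherwise. A profile is \emph{heavy} at this level if
it belongs to at least $p_j$ survivors. \emph{Tie} every survivor with two heavy
endpoints. The other survivors stay active for the next level. Since $p_0=1$, every
pair is eventually released or tied.

At most $np_{j+1}$ pairs are active at level $j$. For $j=j_*$ this holds because
$p_{j_*+1}>n$. For smaller $j$, each active pair has an endpoint that was not heavy
at level $j+1$. Hence $O(\Sigma\log(n/\delta))$ responses make all estimates
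accurate with probability at least $1-\delta/2$. Assume they are accurate. At
level $j$, released pairs have $c_e>a_j$ and survivors have $c_e\le2a_j$. In
particular, the sum of $c_e^{-2}$ over released pairs is at most $\Sigma$.

\paragraph{Equalizing tied pairs.}
For the analysis, start from an optimal repair. At level $j$, choose a maximal
family of heavy profiles whose neighborhoods in the survivor graph are disjoint.
There are at most $n/p_j$ of these centers. Every heavy profile shares a neighbor
with a center, so their outcomes are within $4a_j$. Collapse the ball of radius
$4a_j$ about each center in turn. The heavy profiles now have at most $n/p_j$
distinct outcomes.

While a pair tied at this level has unequal outcomes, collapse the ball of radius
$2a_j$ about one of them. Each such step reduces the number of distinct heavy
outcomes. Level $j$ therefore costs movement at most $6a_jn/p_j$, and all levels
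together cost at most $12n\tau$.

\paragraph{A repair with a cheap audit.}
Now apply Lemma~\ref{lem:slack} with $(p,a)=(p_j,a_j)$ for each level $j$, and call
the result $z'$. By~\eqref{eq:sums}, the total movement is at most
$14n\tau=\eta/2$. No pair is exceptional at level zero. Assign each released pair
to the largest level $j$ at which it is not exceptional. At most $np_{j+1}$ pairs
are assigned to $j$, and their slacks satisfy $s_e\ge\min\{c_e,a_j/2\}$. Therefore
\[
 s_e\ge\tau/2,\qquad\sum_{e\text{ released}}s_e^{-2}\le\Sigma+4\Sigma=O(n^3/\eta^2).
\]

\paragraph{Elicitation.}
Restrict $\cZ$ by requiring equal outcomes on tied pairs, and keep the released
pairs as unknown constraints. Feasible points of this program satisfy the true
standard. Its value $V'$ obeys $V(b)\le V'\le f(z')\le V(b)+\eta/2$, so $z'$ is an
$\eta/2$-repair for it. Apply Theorem~\ref{thm:path} with fresh responses, accuracy
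$\eta/2$, failure probability $\delta/2$, and $\omega=\eta$. The output is an
$\eta$-repair of the original program. Since $m\le n^2$ and $\omega/s_e\le56n$, it
uses $O(n^3\eta^{-2}\log(n/\delta))$ responses. Abstain if this bound is exceeded.

\subsection{Lower bounds}

Take a path of $\ell=k\lfloor(n-1)/k\rfloor\ge(n-1)/2$ edges, divided into $k$ equal
classes. Its endpoints have scores $0$ and $1$, and all other scores are $1/2$. Let
$X_1,\dots,X_k$ be independent uniform bits, and set
\[
 b_i=\frac1{4\ell}+aX_i,\qquad a=\frac{16\eta}\ell .
\]
The total budget $A$ of the path is at most $1/2$. By~\eqref{eq:radius}, the optimal
movement is $(1-A)/2$. Lowering each budget by $2\eta/\ell$ raises it by $\eta$, so
$H\le k\ell^2/(4\eta^2)$.

An $\eta$-repair has endpoint gap at least $A-2\eta$, so its edge slacks sum to at
most $2\eta$. Let $S=\{i:g_i(z)>1/(4\ell)\}$, with $S$ empty on abstention.
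Feasibility requires $X_i=1$ for all $i\in S$. Each $i\notin S$ with $X_i=1$
contributes slack at least $16\eta/k$, so on success there are at most $k/8$ such
indices. Thus $|S|\ge3k/8$ with probability at least $1/2-\delta$.

Assume $\E N<\infty$. The likelihood of the transcript factors over classes, so the
bits are conditionally independent given the transcript. Let $\Lambda_i$ be the
posterior log-odds of $X_i=1$, and put $\pi_i=1/(1+e^{\Lambda_i})$. The conditional
failure probability is at least $1-\exp(-\sum_{i\in S}\pi_i)$. By Markov's
inequality, it is at most $8\delta$ with probability at least $7/8$, and then
$\sum_{i\in S}\pi_i\le16\delta$.

Consequently, with probability at least $1/4$, at least $3k/16$ indices have
$\pi_i\le86\delta/k$. These indices satisfy
$\Lambda_i\ge\log(k/(100\delta))\ge\frac13\log(k/\delta)>2$. Since
$x\tanh(x/2)\ge0$ for every $x$,
\[
 \E\sum_i(2X_i-1)\Lambda_i=\E\sum_i\Lambda_i\tanh(\Lambda_i/2)
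 =\Omega\bigl(k\log(k/\delta)\bigr).
\]
Given the bits and the past, each response adds a bounded increment to
$\sum_i(2X_i-1)\Lambda_i$. The mean of this increment is a relative entropy, at
most $\beta^2a^2/8$. Optional stopping bounds the left side by $\beta^2a^2\E N/8$.
Hence $\E N=\Omega(kn^2\eta^{-2}\log(k/\delta))$, and some choice of bits attains
this bound.

\paragraph{Counts fixed in advance.}
Let $\ell=n-1$ and keep the same scores. Give budget $1/(2\ell)$ to the edges of a
Hamiltonian path between the two extreme profiles, and budget one to all other
pairs. Conditional on success, the mean slacks on this path sum to at most $2\eta$.
At least half of its edges therefore have mean slack at most $4\eta/\ell$. Lower the
budget of one such edge by $9\eta/\ell$. The event used in the proof of
Theorem~\ref{thm:main}(a), with \eqref{eq:kl} and \eqref{eq:quarter}, shows that
this edge needs $\Omega(n^2\eta^{-2}\log(1/\delta))$ responses. The counts do not
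depend on the path. Averaging over orders of the interior profiles shows that, for
$n\ge8$, a constant fraction of all pairs need this many. This completes the proof
of Theorem~\ref{thm:minimax}.\qed

\section{Threshold standards}\label{app:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Define $\lambda$ by~\eqref{eq:lambda}. Suppose a pair $e=(u,v)$ fails both tests
in~\eqref{eq:either} for the design $2\lambda$. Then $\cE(2\lambda)$ contains a
vector $\xi$ in the similarity block with $\ip{\chi_e}{\xi}>\mu_e$. It also contains
a vector $\xi'$ in the tolerance block with $\ip{\phi_e}{\xi'}>b_e-|z_u-z_v|$. The
blocks are separate, so $\xi+\xi'\in\cE(\lambda)$. Under $\theta-\xi-\xi'$ the pair
is protected and $z$ violates it. The event that the auditor accepts then
contradicts \eqref{eq:kl} and \eqref{eq:quarter}. Thus $2\lambda$ certifies $z$, and
$H_r\le2|\lambda|$ gives the claim.
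\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Start from $\lambda_0$. In each round, use Lemma~\ref{lem:bands} to obtain bands for
all margins and tolerances, with the same failure schedule as before. Each band
has width one eighth of its standard error. Intersect it with the earlier bands,
and intersect tolerance bands with $[c,\infty)$. The safe graph has the edges with
$\mu_e^-\le0$ and budgets $b_e^-$. If it has a repair with movement at most $r$,
return that repair. Otherwise choose the smallest design that
satisfies~\eqref{eq:either}, with $\mu^+,b^+$ in place of $\mu,b$, for some $z$ with
movement at most $r$.

Work on the event that all bands cover. A returned repair is feasible, and every
design has size at most $1+H_r$. Put $Q=\sqrt{J(1+H_r)}$. By~\eqref{eq:uniform},
every standard error is at least $1/Q$ times its value for $\lambda_0$.

Suppose the procedure has not stopped after $t$ rounds beyond the first.
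By~\eqref{eq:radius}, the safe graph has a simple path $P$, with endpoints $u,v$,
such that
\begin{equation}\label{eq:block}
 \sum_{e\in P}b_e^-<|h_u-h_v|-2r\le1 .
\end{equation}
It has at most $K_c$ edges. The bands are nested, so $P$ was in the safe graph and
satisfied~\eqref{eq:block} at every earlier time. Each of the $t$ rounds falls into
one of two cases.

In the first case, the design satisfies $w_e^\mu(\lambda)\le\mu_e^+$ for some
$e\in P$. The new lower endpoint is still nonpositive, so the new upper endpoint is
at most $w_e^\mu(\lambda)/8\le\mu_e^+/8$. Initially
$\mu_e^+\le w_e^\mu(\lambda_0)/8$, and this case requires
$\mu_e^+\ge w_e^\mu(\lambda_0)/Q>0$. It occurs at most $\log_8Q$ times for each edge.

In the second case, the proposed $z$ passes the optimistic tolerance test on every
edge of $P$. Write $w(P)=\sum_{e\in P}w_e(\lambda)$, and let $w_0(P)$ be the same sum
for $\lambda_0$. Summing the tests along $P$ and using~\eqref{eq:block} gives
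\[
 w(P)\le\sum_{e\in P}b_e^+-\bigl(|h_u-h_v|-2r\bigr)
 <\sum_{e\in P}(b_e^+-b_e^-)=:W .
\]
The round reduces $W$ to at most $w(P)/8<W/8$. Initially $W\le w_0(P)/8$, and this
case requires $W>w_0(P)/Q$. It too occurs at most $\log_8Q$ times.

Hence $t\le(K_c+1)\log_8Q$, and the procedure stops within $R$ rounds.
Lemma~\ref{lem:bands} gives the number of probes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(c)]
Put $K=K_c$, so $1\le K\le n-1$ and $Kc<1$. For $0\le i\le K$, let $x_i\in\R^K$ be
the sum of the first $i$ coordinate vectors, and let $h_i=i/K$. The candidate pairs
are the consecutive ones, with known tolerance $c$. Any further profiles are
isolated. Let $\Theta$ consist of the diagonal matrices with entries in $[1/4,4]$,
and set $r=(K-1)(1/K-c)/2$.

Under $M^0=(1-\Delta)I$, the whole path is protected. Its repair cost is
$K(1/K-c)/2>r$. Let $M^j$ raise the $j$th diagonal entry to $1+\Delta$. This removes
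edge $j$, and by~\eqref{eq:radius} the repair cost is then at most $r$. Weight
$\Delta^{-2}$ on that one pair certifies such a repair, so $H_r\le\Delta^{-2}$.

Truncate the procedure after $N$ responses, and let $E$ be the event that it has
returned a repair with movement at most $r$. This event has probability at most
$\delta$ under $M^0$ and at least $1/2$ under each $M^j$. By~\eqref{eq:kl},
\[
 4\kappa\Delta^2\,\E_{M^0}N_j\ge\kl(\delta,1/2)\ge1/2 .
\]
Summing over $j$ gives $N\ge K/(8\kappa\Delta^2)$.
\end{proof}

\end{document}
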